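# SMOOTHING SPLINES AS POSTERIOR MODES: HOW SMOOTH CAN THE PRIOR BE?

Claude

*Autonomous unpublished manuscript*

The regularity of priors whose posterior mode is exactly a smoothing spline is studied. The classical Gaussian prior for the spline of order $m$ has regularity $m-1/2$, so it gives no mass to the space over which the spline is defined. We determine how much smoother a prior can be when all probability measures are allowed. In the Gaussian sequence model the threshold is $2m-1$, twice the Gaussian value. No prior with the spline as its posterior mode charges the Sobolev space of that order, and an explicit tuning prior is carried by every Sobolev space of lower order. In nonparametric regression with $m\ge2$ there is no threshold: one base prior on entire functions works for all sample sizes, designs, likelihoods and tuning parameters. If the penalized estimate must be a mode under every continuous likelihood on the parameter space, the threshold returns to $m-1/2$. Both impossibility results follow from one principle: a prior is at least half a derivative rougher than any Gaussian family of its posterior modes.

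*AMS subject classifications:* Primary 62C10; secondary 62G08, 60B11.

*Keywords and phrases:* Gaussian sequence model, Onsager–Machlup functional, posterior mode, smoothing spline, tuning prior.

## 1. Introduction

Penalized likelihood estimates are routinely described as posterior modes. For the smoothing spline of order $m$, this description is correct under a Gaussian prior built from integrated Brownian motion [13, 20]. That prior has an awkward feature. The spline is found by searching the Sobolev space $H^m$, yet the prior gives probability zero to $H^m$, and even to $H^{m-1/2}$. Shang and Cheng [16] introduced the *tuning priors*

$$
d\Pi_\lambda(f)\propto \exp\{-n\lambda J(f)/2\}\,d\Pi(f), \tag{1.1}
$$

where $J$ is the spline penalty and the base prior $\Pi$ is a Gaussian process with paths in $H^m$. These priors do live on $H^m$. However, the base prior adds shrinkage of its own, and the posterior mode is no longer the spline. In this paper we ask whether both properties can be had at once. More generally, how smooth can a prior be if its posterior mode is exactly the smoothing spline?

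We first treat the Gaussian sequence model, where our main result is a phase transition at regularity $2m-1$. Every prior that has the spline as its posterior mode almost surely gives mass zero to the Sobolev space of order $2m-1$. No independence, symmetry or convexity is assumed. Conversely, for $m>1$ an explicit Gaussian mixture, used as the base prior in (1.1), attains every lower order. A member of the same family differs from the prior of [16] only by a discrete hyper-prior. It has the spline as its exact posterior mode and still contracts at the minimax rate.

Nonparametric regression behaves differently. For $m\ge2$, a single base prior makes the spline the exact posterior mode for every data set, every $\lambda$ and every continuous regression likelihood. This prior can be placed on any separable Banach space densely embedded in $H^m$, for example a space of entire functions. At the other extreme, one may require the penalized estimate to be a mode under every bounded continuous log-likelihood on the parameter space. We show that no prior is then smoother than the classical Gaussian one.

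Earlier work on this correspondence has concentrated on given families of priors. The spaces that carry a Gaussian process were characterized in [9, 15]. Gaussian interpretations of splines and kernel estimates were extended in [3] and recently in [19]. Small-ball modes were defined and identified with penalized estimates in [7, 11], and this theory now covers Besov and other non-Gaussian priors [1, 4, 14]. In [4, Remark 3.2], Gaussian measures serve as an example in which the domain of the Onsager–Machlup functional has measure zero. Theorem 4.2 shows that this always happens when the domain is an infinite-dimensional separable Banach space. To our knowledge, the present results are the first to determine the possible regularity over all priors.

Three other lines of work are related. A linear posterior *mean* forces a conjugate prior in finite dimensions [8], while a penalized estimate may have more than one Bayesian interpretation [10]. Zhao [21] used Gaussian mixtures to reconcile support on a Sobolev space with minimax rates, and we use mixtures for a different purpose. Finally, our negative results resemble the classical restrictions on admissible shifts of a measure [17, 18]. Those results assume quasi-invariance, which modes do not provide: the prior on entire functions in Section 3 is singular to its translate by any spline with a knot.

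Section 2 establishes the phase transition in the sequence model. Section 3 deals with regression, and Section 4 with arbitrary likelihoods. All proofs are in the supplement that follows the references.

## 2. Gaussian Sequence Model

For real $s$, let $\ell_2(s)$ be the space of sequences with $\|\theta\|_s^2=\sum_i i^{2s}\theta_i^2<\infty$, and write $\ell_2=\ell_2(0)$. We observe

$$
Y_i=\theta_i+n^{-1/2}\epsilon_i,\qquad i=1,2,\ldots, \tag{2.1}
$$

where the $\epsilon_i$ are independent standard normal variables. Fix $m>1/2$ and put $J(\theta)=\|\theta\|_m^2$. The smoothing spline with parameter $\lambda>0$ is

$$
\hat\theta_i=Y_i/(1+\lambda i^{2m}). \tag{2.2}
$$

The laws of $Y$ under different $\theta\in\ell_2$ are mutually absolutely continuous, so "almost surely" is unambiguous. For $\sigma>1/2$ we have $Y\in\ell_2(-\sigma)$ almost surely. The log-likelihood $n\sum_iY_i\theta_i-n\|\theta\|_0^2/2$ is then continuous on $\ell_2(\sigma)$.

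We use the standard small-ball notions of mode [4, 7, 11]. Let $\mu$ be a finite Borel measure on a separable Banach space $X$, and let $B(x,r)$ denote an open ball. A point $x$ in the support of $\mu$ is a *weak mode* if

$$
\limsup_{r\to0}\frac{\mu(B(z,r))}{\mu(B(x,r))}\le1\quad\text{for every } z\in X. \tag{2.3}
$$

It is a *strong mode* if $\sup_z\mu(B(z,r))/\mu(B(x,r))\to1$. Strong modes are weak modes. Our negative results assume only the weak property, and our constructions give the strong one.

### 2.1. An Upper Limit on Regularity

The prior in the following theorem may depend on $n$ and $\lambda$.

**Theorem 2.1.** *Fix $n$, $\lambda>0$ and $\sigma>1/2$, and let $\Pi$ be any prior on $\ell_2(\sigma)$. Suppose that, almost surely, $\hat\theta$ is a weak mode of the posterior in $\ell_2(\sigma)$. Then*

$$
\Pi(\ell_2(2m-1))=0.
$$

Call a point $x$ in the support of $\Pi$ *dominant* if the upper limit in (2.3), with $\mu=\Pi$, is finite for every $z$. A positive continuous density changes small-ball ratios only by finite positive factors. Hence a posterior mode under any continuous log-likelihood is dominant for the prior. Theorem 2.1 rests on the following property of dominant points.

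**Proposition 2.2.** (Half-derivative gap) *Let $\Pi$ be a probability measure on $\ell_2$, and let $\gamma=\bigotimes_iN(0,\tau_i^2)$ with $\tau_i>0$ and $\sum_i\tau_i^2<\infty$. Suppose that $\gamma$-almost every point is dominant for $\Pi$. Put $g(r)=\Pi(B(x_*,r))$ for one dominant point $x_*$.*

*Let $\mathcal N$ be an infinite set of integers. Suppose that, for a constant $C$ and numbers $b_N>0$,*

$$
b_N/C\le\tau_i\le Cb_N\qquad(N<i\le2N,\ N\in\mathcal N).
$$

*Then there is $c>0$ such that*

$$
g(cNb_N)\le e^{-cN}\quad\text{for all large }N\in\mathcal N. \tag{2.4}
$$

The block $N<i\le2N$ of a draw from $\gamma$ has norm about $\sqrt N\,b_N$. By (2.4), the prior must be spread over exponentially many balls whose radius is larger by a factor $\sqrt N$. This factor is half a derivative. The spline (2.2) has regularity $2m-1/2$, which explains the value $2m-1$.

### 2.2. A Tuning Prior Attaining the Limit

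Let $m>1$, and choose positive numbers $v_i$ satisfying

**Condition (V).** $\quad\sum_i i^{2m}v_i<\infty\quad$ and $\quad\sum_i i^{-4m}v_i^{-1}<\infty$.

Two such choices are

$$
v_i=i^{-2m-\beta}\quad(1<\beta<2m-1),\qquad\text{and}\qquad v_i=i^{1-4m}\log^2(2i). \tag{2.5}
$$

Our base prior is the mixture

$$
\Pi^*=\sum_{k\ge1}2^{-k}\gamma_k,\qquad \gamma_k=\bigotimes_iN(0,v_{k,i}),\qquad
v_{k,i}=\begin{cases}k\,v_i,&i\le k,\\[2pt] \dfrac{k+1}{2k}\,v_i,&i>k.\end{cases} \tag{2.6}
$$

It is carried by $\ell_2(s)$ whenever $\sum_i i^{2s}v_i<\infty$, and in particular by $\ell_2(m)$. Let $\Pi^*_\lambda$ be the tuning prior (1.1) with this base. Under the first choice in (2.5), keeping only $\gamma_1$ gives the prior P2 of [16].

As $k$ grows, $\gamma_k$ becomes flatter in its leading coordinates and slightly more concentrated in the others. The second effect makes the components with large $k$ dominate small balls. The first then removes the extra shrinkage.

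**Lemma 2.3.** *Suppose that $\sum_i i^{2\sigma}v_i<\infty$ and $\sum_i z_i^2/v_i<\infty$. Let $d_i\ge0$ satisfy $\sum_i d_iv_i<\infty$. Then $z$ is a strong mode in $\ell_2(\sigma)$ of*

$$
\exp\Big\{-\frac12\sum_i d_i(\theta_i-z_i)^2\Big\}\,d\Pi^*(\theta).
$$

Taking all $d_i=0$ shows that every point of the Cameron–Martin space of $\gamma_1$ is a strong mode of $\Pi^*$. In this sense $\Pi^*$ is a proper prior that is flat on an infinite-dimensional space.

**Theorem 2.4.** *Assume Condition (V), and let $\sigma$ satisfy $\sum_i i^{2\sigma}v_i<\infty$. Almost surely, for all $\lambda>0$ simultaneously, $\hat\theta$ is a strong mode in $\ell_2(\sigma)$ of the posterior under $\Pi^*_\lambda$, and there is no other weak mode.*

The conclusion therefore persists when $\lambda$ is selected from the data. The second choice in (2.5) gives a prior carried by every $\ell_2(s)$ with $s<2m-1$. Together with Theorem 2.1, this yields the phase transition.

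**Corollary 2.5.** *Let $m>1$ and $1/2<\sigma\le s$. There is a prior carried by $\ell_2(s)$ whose posterior mode in $\ell_2(\sigma)$ is almost surely $\hat\theta$ if and only if $s<2m-1$.*

For $1/2<m\le1$, Theorem 2.1 excludes priors on $\ell_2(m)$. So the two properties discussed in the introduction are compatible exactly when $m>1$.

Making the spline the exact mode does not cost anything in the contraction rate.

**Theorem 2.6.** *Let $v_i=i^{-2m-\beta}$ with $1<\beta<2m-1$. Put $s=m+(\beta-1)/2$ and $\lambda=n^{-2m/(2s+1)}$. Under $\Pi^*_\lambda$, for all $n\ge1$ and $\theta_0\in\ell_2(s)$,*

$$
E_{\theta_0}\int\|\theta-\theta_0\|_0^2\,d\Pi^*_\lambda(\theta\mid Y)\le C_{m,\beta}\,(1+\|\theta_0\|_s^2)\,n^{-2s/(2s+1)}.
$$

## 3. Nonparametric Regression Model

Let $m\ge2$ be an integer. Equip $H^m=H^m[0,1]$ with any fixed Hilbert norm equivalent to the usual one, and put $J(f)=\int_0^1(f^{(m)})^2$. We observe $(X_i,Y_i)$, $i=1,\ldots,n$, with $X_i\in[0,1]$. The log-likelihood $\ell(y;a)$ of a response is assumed only to be real-valued and continuous in $a$. This covers Gaussian, logistic and Poisson regression. A smoothing spline is any maximizer $\hat f_{n,\lambda}$ over $H^m$ of

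$$
\ell_{n,\lambda}(f)=\frac1n\sum_{i=1}^n\ell(Y_i;f(X_i))-\frac\lambda2J(f).
$$

As in [16], the posterior under (1.1) is proportional to $\exp\{n\ell_{n,\lambda}(f)\}\,d\Pi(f)$.

**Theorem 3.1.** *Let $F$ be a separable Banach space that is continuously and densely embedded in $H^m$. There is a base prior $\Pi$ with $\Pi(F)=1$ and the following property. For every $n$, every $\lambda>0$, every $\ell$ as above, and every data set for which $\ell_{n,\lambda}$ attains its maximum, the smoothing splines are strong modes in $H^m$ of the posterior under $\Pi_\lambda$. There are no other weak modes.*

For example, $F$ may consist of the entire functions $\sum_jc_jx^j$ with $\sum_jj!\,|c_j|<\infty$. Every prior or posterior draw is then entire, while the posterior mode is piecewise polynomial.

The difference from Section 2 is that splines with finitely many knots form a countable union of finite-dimensional manifolds. Such a set imposes no roughness on the prior.

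**Proposition 3.2.** *Let $X$ be an infinite-dimensional separable Hilbert space, and let $F$ be a separable Banach space continuously and densely embedded in $X$. Let $\Omega$ be a countable disjoint union of open sets $\Omega_k\subset\mathbb R^{2p_k}$, where the $p_k$ are positive integers. Suppose that $\phi:\Omega\to X$ is injective and $C^1$, with injective derivative everywhere. Then there is a probability measure carried by $F$ for which every point of $\phi(\Omega)$ is a strong mode in $X$.*

**Remark 3.1.** The proof gives more. For any Gaussian prior $\Pi_0$ on $F$ with infinite-dimensional support and any $\delta\in(0,1)$, one can arrange that $\Pi\ge(1-\delta)\Pi_0$. In regression, therefore, having the spline as posterior mode says nothing about the bulk of the base prior. By contrast, Theorem 2.1 restricts all of the prior mass. This does not conflict with the asymptotic equivalence of the two Gaussian models [6], because modes are defined at fixed $n$.

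**Remark 3.2.** The explicit prior (2.6) can also be used in regression. Let $\varphi_\nu$ be a uniformly bounded eigenbasis for $J$ with eigenvalues $\rho_\nu\asymp\nu^{2m}$, as in [16, Assumption A2], and let $\ell$ be differentiable in $a$. The coefficients of the spline satisfy

$$
\lambda\rho_\nu\hat f_\nu=\frac1n\sum_i\partial_a\ell(Y_i;\hat f_{n,\lambda}(X_i))\,\varphi_\nu(X_i).
$$

Hence $\hat f_\nu=O(\nu^{-2m})$, and Condition (V) gives $\sum_\nu\hat f_\nu^2/v_\nu<\infty$. By Lemma 2.3, the spline is a strong mode of $\Pi^*$ in the norm $(\sum_\nu\nu^{2m}f_\nu^2)^{1/2}$. The last step in the proof of Theorem 3.1 then shows that it is a strong posterior mode.

## 4. Duality for All Likelihoods

We return to sequence notation and fix $\kappa>0$ and $\sigma\le m$. Call a prior $\Pi$ on $\ell_2(\sigma)$ *universally dual* to the penalty if, for every bounded continuous $\Phi$ on $\ell_2(\sigma)$, each minimizer of $\Phi+\kappa J/2$ is a weak mode of $e^{-\Phi}d\Pi$.

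For $\sigma<m-1/2$, the Gaussian prior $\Pi=\bigotimes_iN(0,\kappa^{-1}i^{-2m})$ satisfies

$$
\Pi(B(z,r))/\Pi(B(0,r))\to e^{-\kappa J(z)/2}\qquad\text{for every }z\in\ell_2(\sigma),
$$

where the limit is zero when $J(z)=\infty$; see [4, Corollary 5.2]. It is therefore universally dual, and it is carried by every $\ell_2(s)$ with $s<m-1/2$. No other prior does better.

**Theorem 4.1.** *Every universally dual prior satisfies $\Pi(\ell_2(m-1/2))=0$.*

Our proof of the half-derivative gap uses Hilbert norms. The next result shows that the domain of the penalty is a null set for any Banach norm.

**Theorem 4.2.** *Let $E$ be an infinite-dimensional separable Banach space continuously embedded in a separable Banach space $X$. Let $\Pi$ be a probability measure on $X$ with $0$ in its support. Suppose that, for every $x\in E$,*

$$
0<\liminf_{r\to0}\frac{\Pi(B(x,r))}{\Pi(B(0,r))}\le\limsup_{r\to0}\frac{\Pi(B(x,r))}{\Pi(B(0,r))}<\infty.
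$$

*Then $\Pi(E)=0$.*

For instance, any law on $C[0,1]$ whose Onsager–Machlup functional for uniform balls is finite on $H^m$ gives probability zero to $H^m$.

---

# Supplementary Document

Sections S.1 and S.2 contain the proofs for the sequence model, Section S.3 those for regression, and Section S.4 those for arbitrary likelihoods. Throughout, we use that the measure of an open ball is lower semicontinuous in its center, and that of a closed ball is upper semicontinuous.

## S.1. Proofs in Section 2.1

**Proof of Proposition 2.2.** Norms and inner products are those of $\ell_2$.

*Step 1: uniform comparisons.* For $j\ge1$, the sets

$$
\{z:\ \Pi(B(z,r))\le jg(r)\text{ for all }r\le1/j\} \tag{S.1}
$$

are closed and increasing. They cover $\ell_2$ because $x_*$ is dominant. By Baire's theorem, one of them contains a ball $U=B(z_0,2\rho)$. The sets

$$
S_j=\{x\in B(z_0,\rho):\ \Pi(B(x,r))\ge g(r)/j\text{ for all }r\le1/j\}
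$$

are Borel, since by left continuity it suffices to check rational $r$. They increase, and their union contains every dominant point of $B(z_0,\rho)$. As $\gamma$ has full support, we can fix $j$ such that (S.1) contains $U$ and $S=S_j$ has $\gamma(S)>0$.

For $t>0$ define

$$
L_t(x)=\int e^{-t\|y-x\|^2/2}\,d\Pi(y)=\int_0^\infty\Pi(B(x,r))\,tre^{-tr^2/2}\,dr.
$$

For $z\in U$ and $x\in S$ we have

$$
L_t(z)\le j^2L_t(x)+e^{-t/(2j^2)},\qquad L_t(x)\ge j^{-1}g(1/(2j))\,e^{-t/(8j^2)}.
$$

Hence, with $M=2j^2$ and some $t_0$,

$$
L_t(z)\le ML_t(x)\qquad(z\in U,\ x\in S,\ t\ge t_0). \tag{S.2}
$$

Fix $A>0$ so large that

$$
M^{-1}e^{A-1/2}\ge Me^{(A+3)/2}+1. \tag{S.3}
$$

*Step 2: resampling one block.* For $N\in\mathcal N$ put $t=A/\sum_{N<i\le2N}\tau_i^2$. Then $t\to\infty$ as $N\to\infty$, and

$$
t\max_{N<i\le2N}\tau_i^2\le AC^4/N. \tag{S.4}
$$

Draw $x\sim\gamma$, and let $\xi$ be its projection on the coordinates $N<i\le2N$. Let $\xi'$ be a copy of $\xi$ independent of $x$, and put $h=\xi'-\xi$.

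Given $x-\xi$, the points $x$ and $x+h$ are independent and identically distributed. By Jensen's inequality, both lie in $S$ with probability at least $\gamma(S)^2$. By (S.4) and Chebyshev's inequality, $t\|\xi\|^2\to A$ and $t\|h\|^2\to2A$ in probability. So for large $N$ the event

$$
\mathcal E=\big\{x\in S,\ \ x+h\in S,\ \ t\|\xi\|^2\le A+1,\ \ \big|t\|h\|^2-2A\big|\le1\big\}
$$

has probability at least $\gamma(S)^2/2$. For large $N$, the points $x-\xi$ and $x+2h$ belong to $U$ on $\mathcal E$.

Let $Q_x$ be the probability measure with density $e^{-t\|y-x\|^2/2}/L_t(x)$ with respect to $\Pi$. We also write $Q_x$ for its expectation. With $Z_w(y)=t\langle w,y-x\rangle$,

$$
Q_xe^{Z_w}=e^{t\|w\|^2/2}\,L_t(x+w)/L_t(x).
$$

Thus (S.2) gives, on $\mathcal E$,

$$
Q_xe^{Z_h}\ge M^{-1}e^{A-1/2},\qquad Q_xe^{2Z_h}\le Me^{4A+2},\qquad Q_xe^{Z_{-\xi}}\le Me^{(A+1)/2}.
$$

Since $Z_h=Z_{-\xi}+Z_{\xi'}$, splitting on $\{Z_{\xi'}\le1\}$ and using Cauchy–Schwarz gives

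$$
Q_xe^{Z_h}\le e\,Q_xe^{Z_{-\xi}}+\big(Q_xe^{2Z_h}\big)^{1/2}\,Q_x(Z_{\xi'}>1)^{1/2}.
$$

By (S.3), the last term is at least one. Therefore, on $\mathcal E$,

$$
Q_xZ_{\xi'}^2\ge Q_x(Z_{\xi'}>1)\ge p:=M^{-1}e^{-4A-2}.
$$

*Step 3: the small-ball bound.* Since $\xi'$ is independent of $x$, (S.4) yields

$$
\frac{p\,\gamma(S)^2}{2}\le E\big[1_S(x)\,Q_xZ_{\xi'}^2\big]\le\frac{AC^4}{N}\,E\big[1_S(x)\,Q_x\big(t\|y-x\|^2\big)\big].
$$

So there is $c_1>0$ such that, for every large $N\in\mathcal N$, some $x\in S$ has $Q_x(t\|y-x\|^2)\ge2c_1N$. For this $x$, Jensen's inequality gives

$$
1/L_t(x)=Q_xe^{t\|y-x\|^2/2}\ge e^{c_1N}.
$$

Let $r=\min\{1/j,\ (c_1N/t)^{1/2}\}$. Then

$$
g(r)\le j\,\Pi(B(x,r))\le je^{tr^2/2}L_t(x)\le je^{-c_1N/2}.
$$

As $g(1/j)>0$, for large $N$ we must have $r^2=c_1N/t\ge c_1N^2b_N^2/(AC^2)$. This proves (2.4). ∎

The next lemma gives the opposite bound for a smooth prior.

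**Lemma S.1.** *Let $\Pi$ be a probability measure on $\ell_2$ with a dominant point $x_*$, and put $g(r)=\Pi(B(x_*,r))$. If $\Pi(\ell_2(a))>0$ for some real $a$, then for every $\varepsilon>0$,*

$$
-\log g(\varepsilon N^{-a})=o(N)\qquad(N\to\infty).
$$

**Proof.** For $a\le0$ the left side is bounded, so let $a>0$. Choose $j$ such that the intersection $D$ of $\ell_2(a)$ with the set (S.1) has positive measure. For $z\in\ell_2(a)$, dominated convergence gives

$$
T_k(z):=k^{2a}\sum_i\min\{1,(i/k)^{2a+2}\}\,z_i^2\to0\qquad(k\to\infty).
$$

Fix $\eta>0$. For large $k$, the set $D_k=D\cap\{T_k\le\eta^2\}$ has measure at least $\Pi(D)/2$.

Put $\rho=\eta k^{-a}$. Each $z\in D_k$ is within $\rho$ of its projection on the first $k$ coordinates. That projection lies in the ellipsoid with semi-axes $\rho(k/i)^{a+1}\ge\rho$, $i\le k$. By comparison of volumes, the number of closed balls of radius $\rho$ needed to cover this ellipsoid is at most

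$$
3^k(k^k/k!)^{a+1}\le e^{(a+3)k}.
$$

So $D_k$ is covered by at most $e^{(a+3)k}$ open balls of radius $5\rho$ centered in $D_k$. For large $k$, it follows that

$$
\Pi(D)/2\le je^{(a+3)k}\,g(5\eta k^{-a}).
$$

Given $\delta>0$, take $k=\lceil\delta N\rceil$ and $\eta=\varepsilon\delta^a/5$. Then $\limsup_N\{-N^{-1}\log g(\varepsilon N^{-a})\}\le(a+3)\delta$. Let $\delta\to0$. ∎

**Proof of Theorem 2.1.** Identify $\ell_2(\sigma)$ with $\ell_2$ through the isometry $\theta\mapsto(i^\sigma\theta_i)_i$. The space $\ell_2(2m-1)$ becomes $\ell_2(a)$, where $a=2m-1-\sigma$.

Under $\theta=0$, the spline has law $\gamma=\bigotimes_iN(0,\tau_i^2)$ with

$$
\tau_i=n^{-1/2}i^\sigma(1+\lambda i^{2m})^{-1}\asymp i^{-a-1}.
$$

By hypothesis, $\gamma$-almost every point belongs to $\ell_2$ and is dominant. In particular $\sum_i\tau_i^2<\infty$. Proposition 2.2 with $b_N=N^{-a-1}$ gives $g(cN^{-a})\le e^{-cN}$ for all large $N$. By Lemma S.1, $\Pi(\ell_2(a))=0$. ∎

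## S.2. Proofs in Section 2.2

We use two facts about a centered Gaussian measure; see [2, 5]. Anderson's inequality states that, among balls of a given radius, the centered one has the largest mass. The Cameron–Martin formula states that the translate of $\bigotimes_iN(0,u_i)$ by $-z$, where $\sum_iz_i^2/u_i<\infty$, has density

$$
\exp\Big\{-\sum_iz_i\theta_i/u_i-\tfrac12\sum_iz_i^2/u_i\Big\}
$$

with respect to the original measure.

**Proof of Lemma 2.3.** Put $q(\theta)=\frac12\sum_id_i\theta_i^2$, $B_r=B(0,r)$ and $\mu_k=e^{-q}\gamma_k$. Then $\mu_k$ is a positive multiple of the Gaussian probability measure

$$
\bar\mu_k=\bigotimes_iN(0,u_{k,i}),\qquad u_{k,i}=v_{k,i}/(1+d_iv_{k,i}).
$$

Completing the square shows that $e^{-q(\cdot-z)}\gamma_k$ is a translate of $\mu_k$, multiplied by

$$
\exp\Big\{-\frac12\sum_i\frac{d_iz_i^2}{1+d_iv_{k,i}}\Big\}\le1.
$$

By Anderson's inequality,

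$$
\sup_x\int_{B(x,r)}e^{-q(\theta-z)}\,d\gamma_k(\theta)\le\mu_k(B_r). \tag{S.5}
$$

Put $|z|_k^2=\sum_iz_i^2/v_{k,i}$. The Cameron–Martin formula, the symmetry of $\mu_k$ and the inequality $\cosh\ge1$ give

$$
\int_{B(z,r)}e^{-q(\theta-z)}\,d\gamma_k(\theta)\ge e^{-|z|_k^2/2}\mu_k(B_r). \tag{S.6}
$$

Moreover,

$$
|z|_k^2\le k^{-1}\sum_iz_i^2/v_i+2\sum_{i>k}z_i^2/v_i\to0\qquad(k\to\infty).
$$

We claim that $\mu_k(B_r)=o(\mu_{k+1}(B_r))$ as $r\to0$, for each fixed $k$. Since $d_iv_i\to0$ and $(k+1)/(2k)$ is strictly decreasing, the ratio $u_{k+1,i}/u_{k,i}$ tends to a limit below one as $i\to\infty$.

For large $j$, replace the variances of $\bar\mu_k$ in the coordinates $i>j$ by $u_{k+1,i}$. This lowers those variances, so it can only increase the mass of $B_r$. The resulting measure has a continuous density with respect to $\bar\mu_{k+1}$. Evaluating that density at zero gives

$$
\limsup_{r\to0}\frac{\bar\mu_k(B_r)}{\bar\mu_{k+1}(B_r)}\le\prod_{i\le j}\Big(\frac{u_{k+1,i}}{u_{k,i}}\Big)^{1/2}.
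$$

The product tends to zero as $j\to\infty$, which proves the claim.

Consequently, any finite set of indices contributes a vanishing fraction of $\sum_k2^{-k}\mu_k(B_r)$ as $r\to0$. Since $|z|_k\to0$,

$$
\frac{\sum_k2^{-k}e^{-|z|_k^2/2}\mu_k(B_r)}{\sum_k2^{-k}\mu_k(B_r)}\to1.
$$

The lemma follows from (S.5) and (S.6). ∎

**Proof of Theorem 2.4.** The second moments of the $Y_i$ are bounded. Hence, almost surely,

$$
\sum_ii^{-2m}Y_i^2<\infty\qquad\text{and}\qquad\sum_ii^{-4m}Y_i^2/v_i<\infty.
$$

On this event, $\sum_i\hat\theta_i^2/v_i<\infty$ for every $\lambda>0$, and

$$
d\Pi^*_\lambda(\theta\mid Y)\propto e^{-q(\theta-\hat\theta)}\,d\Pi^*(\theta),\qquad d_i=n(1+\lambda i^{2m}). \tag{S.7}
$$

Condition (V) gives $\sum_id_iv_i<\infty$, so $\hat\theta$ is a strong mode by Lemma 2.3.

Now let $x_i\ne\hat\theta_i$ for some $i$. By the same lemma, $\hat\theta$ is also a strong mode of (S.7) with this one $d_i$ replaced by zero. The omitted factor is continuous, so

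$$
\limsup_{r\to0}\frac{\Pi^*_\lambda(B(x,r)\mid Y)}{\Pi^*_\lambda(B(\hat\theta,r)\mid Y)}\le e^{-d_i(x_i-\hat\theta_i)^2/2}<1.
$$

Thus $x$ is not a weak mode. ∎

**Proof of Theorem 2.6.** Put $N=n^{1/(2s+1)}$ and $w_i=(1+(i/N)^{2m})^{-1}$. Then $\hat\theta_i=w_iY_i$ and $d_i=n/w_i$. Since $s\le2m$, we have $(1-w_i)^2\le(i/N)^{2s}$. Also $\sum_iw_i\lesssim N$. Therefore

$$
E_{\theta_0}\|\hat\theta-\theta_0\|_0^2\lesssim(1+\|\theta_0\|_s^2)\,N/n.
$$

By (S.7), Jensen's inequality and $\Pi^*\ge\gamma_1/2$,

$$
\begin{aligned}
\frac n2\int\|\theta-\hat\theta\|_0^2\,d\Pi^*_\lambda(\theta\mid Y)
&\le\int q(\theta-\hat\theta)\,d\Pi^*_\lambda(\theta\mid Y)
\le-\log\int e^{-q(\theta-\hat\theta)}\,d\Pi^*\\
&\le\log2+\frac12\sum_i\log(1+d_iv_i)+\frac12\sum_i\hat\theta_i^2\min\{d_i,v_i^{-1}\}.
\end{aligned}
$$

Here $d_iv_i=(N/i)^{2m+\beta}+(N/i)^\beta$. The first sum is $O(N)$ because $\beta>1$. The expectation of the second sum is at most

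$$
\sum_i(\theta_{0,i}^2+n^{-1})\min\{nw_i,\,i^{2s+1}\}\le N\|\theta_0\|_s^2+\sum_iw_i.
$$

Combining these bounds proves the theorem, since $N/n=n^{-2s/(2s+1)}$. ∎

## S.3. Proofs in Section 3

The construction has two steps. We first attach to each point of the manifolds an artificial squared distance $s$. Its distribution is chosen so that manifolds of all dimensions produce the same small-ball function $G$. We then realize this distance by a displacement in one of very many orthogonal directions in $F$.

The function $G$ comes from the classical infinite convolution of uniform laws; see [12, Section 1.3].

**Lemma S.2.** *Let $\psi\ge0$ satisfy $\psi(u)=O(u^p)$ as $u\downarrow0$, for every $p$. There is a nondecreasing $G\in C^\infty(\mathbb R)$, zero on $(-\infty,0]$ and positive on $(0,\infty)$, such that $G\ge\psi$ on some interval $(0,u_0]$. In addition, each derivative of $G$ is nonnegative on some right neighborhood of zero.*

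**Proof.** Choose $\alpha_p>0$ such that $\alpha_1\le1/4$, $\alpha_{p+1}\le\alpha_p/2$, and $\psi(u)\le(u/(2p))^p$ for $u\le4\alpha_p$. Let $G$ be the distribution function of $\sum_k\alpha_kU_k$, where the $U_k$ are independent and uniform on $[0,1]$.

Each convolution with a uniform density adds a derivative, so $G$ is smooth. For $u<\alpha_p$, repeated differentiation gives

$$
G^{(p)}(u)=(\alpha_1\cdots\alpha_p)^{-1}P\Big(\sum_{k>p}\alpha_kU_k\le u\Big)\ge0.
$$

If $4\alpha_{p+1}\le u\le4\alpha_p$, then $\sum_{k>p}\alpha_k\le u/2$. Hence

$$
G(u)\ge P\big(\alpha_kU_k\le u/(2p)\text{ for all }k\le p\big)\ge(u/(2p))^p\ge\psi(u).
$$

Take $u_0=4\alpha_1$. ∎

All derivatives of $G$ vanish at zero. Taylor's formula therefore gives, for every $p$,

$$
\int_0^u(u-s)^p\,\frac{G^{(p+1)}(s)}{p!}\,ds=G(u). \tag{S.8}
$$

In the setting of Proposition 3.2, define a measure $\nu$ on $\Omega$ by

$$
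d\nu=p!\,\pi^{-p}\sqrt{\det(D\phi^*D\phi)}\,dz\quad\text{on }\Omega_k,\qquad p=p_k.
$$

For $K\subset\Omega$, write $K(x,r)=\{z\in K:\|\phi(z)-x\|<r\}$.

**Lemma S.3.** *Let $K\subset\Omega$ be compact. For all small $r$ and all $x\in X$, the set $K(x,r)$ lies in a single $\Omega_k$. As $r\to0$, uniformly in $x$,*

$$
\nu(K(x,r))\le(1+o(1))\,r^{2p_k}.
$$

*If $z_0\in\Omega_k$ is an interior point of $K$, then $\nu(K(\phi(z_0),r))\ge(1-o(1))\,r^{2p_k}$.*

**Proof.** The set $K$ meets finitely many $\Omega_k$, and their parts of $K$ have disjoint compact images. On each part, $\phi$ has a uniformly continuous inverse. So $K(x,r)$ lies in one $\Omega_k$ for small $r$, and its diameter tends to zero uniformly in $x$.

Take $z_0\in K(x,r)$ and put $T=D\phi(z_0)$. On a compact neighborhood of $K$, the derivative is uniformly continuous and its least singular value is bounded below. Thus, uniformly,

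$$
\|T(z-z')\|\le(1+o(1))\|\phi(z)-\phi(z')\|\qquad(z,z'\in K(x,r)),
$$

and the Jacobian on $K(x,r)$ is $1+o(1)$ times its value at $z_0$.

The image $TK(x,r)$ has diameter at most $2r(1+o(1))$ in a Euclidean space of dimension $2p$. By the isodiametric inequality, its volume is at most that of a ball with this diameter, namely $(1+o(1))\pi^pr^{2p}/p!$. This proves the upper bound.

For the lower bound, differentiability at $z_0$ shows that $K(\phi(z_0),r)$ contains $\{z:\|T(z-z_0)\|<(1-o(1))r\}$. ∎

**Proof of Proposition 3.2.** By Gram–Schmidt, choose $e_1,e_2,\ldots\in F$ that are orthonormal in $X$. Choose $c_i>0$ with $\sum_ic_i(1+\|e_i\|_F)\le1$. Put $\zeta=\sum_ic_iU_ie_i$, where the $U_i$ are independent and uniform on $[0,1]$. Then $\zeta\in F$, $\|\zeta\|\le1$, and

$$
\omega(r):=\sup_xP(\|\zeta-x\|<r)\le\prod_{i\le k}(2r/c_i)\qquad\text{for every }k.
$$

Take $G$ from Lemma S.2 with $\psi(u)=\omega(u^{1/4})/u$, so that

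$$
\omega(u^{1/4})\le uG(u)\qquad(0<u\le u_0). \tag{S.9}
$$

*Step 1: an auxiliary measure.* We construct a finite measure $\Gamma$ on $X\times(0,1)$ such that

$$
H(x,u):=\Gamma\{(y,s):\|y-x\|^2+s<u\}
$$

satisfies, as $u\to0$,

$$
\sup_{x\in X}H(x,u)\le(1+o(1))G(u),\qquad H(x,u)\ge(1-o(1))G(u)\ \text{ for each }x\in\phi(\Omega). \tag{S.10}
$$

Let $(\chi_j)_{j\ge1}$ be a locally finite continuous partition of unity on $\Omega$. Take each $\chi_j$ to be compactly supported in one $\Omega_k$, whose dimension we denote by $2p(j)$. Put $K_j=\bigcup_{l\le j}\operatorname{supp}\chi_l$. By Lemmas S.2 and S.3, we can choose $1>u_1>u_2>\cdots\to0$ with the following two properties.

- The derivative $G^{(p(l)+1)}$ is nonnegative on $(0,u_j]$ for all $l\le j$.
- For $r^2\le u_j$ and all $x$, the set $K_j(x,r)$ lies in one $\Omega_k$ and has $\nu$-measure at most $(1+1/j)r^{2p_k}$.

For $0<s_j\le u_j$, let $\Gamma_j$ be the image under $(z,s)\mapsto(\phi(z),s)$ of

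$$
\chi_j(z)\,d\nu(z)\otimes1_{(0,s_j)}(s)\,\frac{G^{(p(j)+1)}(s)}{p(j)!}\,ds.
$$

Its total mass tends to zero with $s_j$. Choose $s_j$ so that this mass is at most $2^{-j}G(u_j)$, and put $\Gamma=\sum_j\Gamma_j$.

Let $u_{j+1}<u\le u_j$. If $K_j(x,\sqrt u)$ is empty, then $\Gamma_1,\ldots,\Gamma_j$ contribute nothing to $H(x,u)$. Otherwise this set lies in one $\Omega_k$, of dimension $2p$. By (S.8), their contribution is then at most

$$
\int_0^u\nu\big(K_j(x,\sqrt{u-s})\big)\frac{G^{(p+1)}(s)}{p!}\,ds\le(1+1/j)\,G(u).
$$

The remaining measures have total mass at most $\sum_{l>j}2^{-l}G(u_l)\le2^{-j}G(u)$. This proves the upper bound in (S.10).

Now let $x=\phi(z_0)$. Only finitely many $\chi_j$ are nonzero on a compact neighborhood of $z_0$, and they sum to one there. Once $u$ is smaller than all the corresponding $s_j$, Lemma S.3 and (S.8) give the lower bound in (S.10).

*Step 2: realization in $F$.* The function $\log G$ is uniformly continuous on compact subsets of $(0,\infty)$. Working on dyadic intervals, we can therefore choose a nondecreasing function $\varepsilon:(0,1]\to(0,1/10]$ such that

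$$
u_\pm:=u\,(1\mp3\varepsilon(u))^{-2}\qquad\text{satisfy}\qquad G(u_\pm)/G(u)\to1\quad(u\to0). \tag{S.11}
$$

For $l\ge1$ put $\varepsilon_l=\varepsilon(2^{-l-2})$ and $\delta_l=\varepsilon_l2^{-l/2}$. Choose an integer $D_l$ with

$$
(\varepsilon_l^2D_l)^{-1}\le\delta_l^4\,G(\delta_l^4). \tag{S.12}
$$

Fix a sequence in $F$ that is dense in $X$, and let $y_l$ be its first term within distance $\delta_l$ of $y$. For $2^{-l}\le s<2^{-l+1}$, let $P_{y,s}$ be the law of

$$
f=y_l+\sqrt s\,e_I+\delta_l\zeta,
$$

where $I$ is uniform on $\{1,\ldots,D_l\}$ and independent of $\zeta$. This defines a measurable probability kernel carried by $F$.

Fix $x\in X$ and put $R^2=\|y-x\|^2+s$. We claim that, for $0<u\le u_0$,

$$
1\{R^2<u_-\}-uG(u)\le P_{y,s}(B(x,\sqrt u))\le1\{R^2<u_+\}+uG(u). \tag{S.13}
$$

Suppose first that $u\le\delta_l^4$. The indicator on the left is zero, because $R^2\ge2^{-l}>u$. Conditioning on $I$ bounds the probability by $\omega(\sqrt u/\delta_l)\le\omega(u^{1/4})$. So (S.13) follows from (S.9).

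Suppose next that $u>\delta_l^4$. By Bessel's inequality and (S.12), the bound

$$
|\langle y-x,e_I\rangle|\le\varepsilon_l\|y-x\|
$$

fails with probability at most $(\varepsilon_l^2D_l)^{-1}\le uG(u)$. When it holds, $\|y-x+\sqrt s\,e_I\|^2$ lies within $\varepsilon_lR^2$ of $R^2$. Since $\delta_l\le\varepsilon_lR$, we then have

$$
(1-3\varepsilon_l)R\le\|f-x\|\le(1+3\varepsilon_l)R.
$$

On this event, either of the inequalities $R^2<u_-$ and $\|f-x\|^2<u$ implies $2^{-l}\le R^2<4u$, and hence $\varepsilon_l\le\varepsilon(u)$. Therefore $R^2<u_-$ implies $\|f-x\|^2<u$, which in turn implies $R^2<u_+$. This proves (S.13).

Put $\Pi'=\int P_{y,s}\,d\Gamma(y,s)$, and let $|\Gamma|$ be the total mass of $\Gamma$. Integrating (S.13) gives

$$
H(x,u_-)-|\Gamma|\,uG(u)\le\Pi'(B(x,\sqrt u))\le H(x,u_+)+|\Gamma|\,uG(u).
$$

By (S.10) and (S.11), for every $x\in\phi(\Omega)$,

$$
\Pi'(B(x,r))\sim G(r^2)\sim\sup_z\Pi'(B(z,r))\qquad(r\to0).
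$$

So $\Pi=\Pi'/|\Gamma|$ has the required property. ∎

To obtain Remark 3.1, put $\omega_0(r)=\sup_x\Pi_0(B(x,r))$. Projecting on $k$ eigenvectors of the covariance with positive eigenvalues shows that $\omega_0(r)=O(r^k)$ for every $k$. Use $\max\{\omega,\omega_0\}$ in place of $\omega$ when choosing $G$. Then $\omega_0(r)=o(G(r^2))$, so $(1-\delta)\Pi_0+\delta\Pi$ also has every point of $\phi(\Omega)$ as a strong mode.

**Proof of Theorem 3.1.** For $k\ge0$, parametrize the functions

$$
x\mapsto\sum_{l=0}^{2m-1}c_lx^l+\sum_{j=1}^ka_j(x-t_j)_+^{2m-1},\qquad a_j\ne0,\quad0<t_1<\cdots<t_k<1, \tag{S.14}
$$

by the open set $\Omega_k\subset\mathbb R^{2m+2k}$ of their coefficients and knots. This defines a map $\phi:\Omega\to H^m$. We check the hypotheses of Proposition 3.2.

The map is injective, because the distributional derivative of order $2m$ determines $k$, the $a_j$ and the $t_j$. Since $m\ge2$, the map $t\mapsto(\cdot-t)_+^{2m-2}$ is continuous into $H^m$, so $\phi$ is $C^1$. Its partial derivatives are the monomials, the functions $(\cdot-t_j)_+^{2m-1}$, and nonzero multiples of the functions $(\cdot-t_j)_+^{2m-2}$. These are linearly independent.

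Let $\Pi$ be the measure given by Proposition 3.2. It depends only on $m$, $F$ and the norm.

A maximizer $\hat f$ of $\ell_{n,\lambda}$ minimizes $J$ among functions with the same values at the $X_i$. Thus $\int\hat f^{(m)}h^{(m)}=0$ for every test function $h$ that vanishes at all the $X_i$. It follows that $\hat f^{(2m)}$ is a finite combination of point masses on $(0,1)$. So $\hat f$ has the form (S.14), and it is a strong mode of $\Pi$.

Finally, $W=\exp(n\ell_{n,\lambda})$ is continuous on $H^m$ and is largest at $\hat f$. Hence

$$
\sup_x\int_{B(x,r)}W\,d\Pi\le W(\hat f)\sup_x\Pi(B(x,r))\sim W(\hat f)\,\Pi(B(\hat f,r))\sim\int_{B(\hat f,r)}W\,d\Pi.
$$

So $\hat f$ is a strong posterior mode. If $x$ is not a maximizer, the ratio of the posterior masses of $B(x,r)$ and $B(\hat f,r)$ has upper limit at most $W(x)/W(\hat f)<1$. Then $x$ is not a weak mode. ∎

## S.4. Proofs in Section 4

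**Proof of Theorem 4.1.** For $z\in\ell_2(m)$, put

$$
\Phi(\theta)=-\frac\kappa2\sum_ii^{2m}\min\{\theta_i^2,z_i^2\}.
$$

The series converges uniformly, so $\Phi$ is bounded and continuous on $\ell_2(\sigma)$. The function $\Phi+\kappa J/2$ is nonnegative and vanishes at $z$. By universal duality, every point of $\ell_2(m)$ is therefore dominant.

Identify $\ell_2(\sigma)$ with $\ell_2$ as before, and put $a=m-1/2-\sigma\ge-1/2$. Then every point of $\ell_2(a+1/2)$ is dominant, and we must show that $\Pi(\ell_2(a))=0$.

Suppose not, and let $g(r)=\Pi(B(0,r))$. By Lemma S.1, there are integers $N_l$ with $N_{l+1}>2N_l$ and

$$
g(l^{-2}N_l^{-a})\ge e^{-N_l/l}. \tag{S.15}
$$

Set $\tau_i=l^{-1}N_l^{-a-1}$ for $N_l<i\le2N_l$, and $\tau_i=2^{-i}$ for all other $i$. Then $\sum_ii^{2a+1}\tau_i^2<\infty$, so $\bigotimes_iN(0,\tau_i^2)$ is carried by dominant points. Proposition 2.2 gives

$$
g(c\,l^{-1}N_l^{-a})\le e^{-cN_l}\qquad\text{for all large }l.
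$$

For large $l$ with $l>1/c$, this contradicts (S.15). ∎

**Proof of Theorem 4.2.** Let $g(r)=\Pi(B(0,r))$, and let $B_E$ be the closed unit ball of $E$. Let $P(r)$ be the supremum of the sizes of subsets of $B_E$ whose pairwise $X$-distances exceed $r$.

The sets

$$
\{x\in E:\ \Pi(\bar B(x,r))\ge g(r)/j\text{ for all }r\le1/j\},\qquad j\ge1,
$$

are closed in $E$ and cover $E$. By Baire's theorem, one of them contains $x_0+\delta B_E$ for some $x_0$ and $\delta>0$. Counting disjoint closed balls gives

$$
P(2r/\delta)\,g(r)\le j\qquad(r\le1/j). \tag{S.16}
$$

In particular, $P$ is finite.

Suppose that $\Pi(E)>0$. By the Lusin–Souslin theorem, Borel subsets of $E$ are Borel in $X$. So the restriction of $\Pi$ to $E$ is a finite Borel measure on a Polish space, and is therefore inner regular. Hence there are an integer $j'$ and a set $K$, compact in $E$, such that $\Pi(K)>0$ and

$$
\Pi(B(x,r))\le j'g(r)\qquad(x\in K,\ r\le1/j').
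$$

Cover $K$ by a finite number $C$ of translates of $(\delta/16)B_E$. Each translate is covered by $P(4r/\delta)$ closed $X$-balls of radius $r/4$. So $K$ is covered by at most $CP(4r/\delta)$ open balls of radius $r$ centered in $K$. With (S.16), this gives, for small $r$,

$$
\Pi(K)\le Cjj'\,\frac{P(4r/\delta)}{P(2r/\delta)}.
$$

Thus $P(r)\le C'P(2r)$ for all small $r$, and by iteration $P(r)=O(r^{-d})$ for some integer $d$. But $E$ contains a subspace of dimension $d+1$, on which the two norms are equivalent. That gives $P(r)\ge c\,r^{-d-1}$ for some $c>0$, a contradiction. ∎
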